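# The Limits of Learning Feature Context Effects with Negative Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choice sets are often too large to inspect, so choice models are fit to the chosen item and a few randomly sampled "negatives." One negative is enough for the multinomial logit. Tomlinson and Benson, who introduced the linear context logit (LCL), left open how to combine negative sampling with context effects. We determine how far this is possible when features and parameters are bounded and choice sets of a large size $N$ come from an unknown, well-conditioned distribution. In this setting, the LCL is identifiable from $s$ uniformly sampled negatives if and only if $s>N/2$. Below this threshold, the minimax error from $n$ choices has order $n^{-1/2}+\exp(-2s\log s+O(s))$, and we compute the second term up to a factor polynomial in $s$. Root-$n$ estimation therefore takes $(1+o(1))\min\{N/2,\ \log n/(4\log\log n)\}$ negatives. This requirement concerns only the largest number of negatives read for any one choice: our estimator reads at most three on average.

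## 1 Introduction

A person who books a hotel or forms a new connection in a social network may have thousands of options. The features of these options often depend on the chooser and the moment of choice, so computing or storing all of them is expensive. The usual remedy is *negative sampling*, which keeps the chosen item and a random sample of the rest. McFadden [12] showed that the multinomial logit (MNL) can be estimated consistently from such data, and this underlies large-scale choice models of network growth [13].

McFadden's argument uses the independence of irrelevant alternatives, which fails when the choice set influences preferences. Tomlinson and Benson [15] proposed the *linear context logit* (LCL) to learn these context effects. In the LCL, preference coefficients are an affine function of the mean features of the choice set. Tomlinson and Benson characterized when the model is identifiable from fully observed choice sets. Their network analysis is confined to the small choice sets of triadic closure, and they name negative sampling as an obstacle to going further.

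The difficulty is that unsampled items still affect the choice, through the mean. We show that no estimator can fully remove their influence, and we compute how much of it must remain.

**The present work: context effects from sampled choice sets.** We consider choice sets of size $N$, with bounded features and parameters. The distribution of choice sets is unknown, but satisfies a quantitative form of the identifiability condition in [15]. We observe $n$ choices with $s$ uniformly sampled negatives each. For all sufficiently large $N$, we prove the following.

1. The LCL is identifiable exactly when $s>N/2$.
2. For $s\le N/2$, unlimited data leave a worst-case error of $\exp(-2s\log s+O(s))$. We give an explicit formula that is tight up to a polynomial in $s$.
3. The upper bound is attained while reading at most three negatives per choice on average. If there is no cap on an individual sample, this gives root-$n$ estimation at a sampling cost independent of $N$.

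We also show that the failure is not confined to special parameters. For fixed $s\ge2$ and large enough choice sets, a parameter is identifiable under every nondegenerate distribution of choice sets if and only if it has no context effect.

**Additional related work.** The closest work extends the sampling of alternatives to multivariate extreme value models, logit mixtures, and random regret models [6, 7, 8]. Regret models resemble the LCL, since each utility contains a sum over the choice set. These methods estimate the missing sums from the sample, and their guarantees let the number of sampled alternatives grow. We know of no earlier identifiability threshold or minimax lower bound for sampling with context effects.

Our proofs draw on several established ideas. Moment conditions that hold for every value of a latent variable are the subject of functional differencing [2] and its approximate version [4]. Here the latent variable is the choice set. Exponential reweighting of logistic scores is used for covariates measured with error [9]. Moment matching is a standard route to lower bounds [11], and discrete Chebyshev polynomials arise in the distinct elements problem [17]. Randomly truncating a series is the Russian roulette method [10]. Aiyer and Shao [1] recently used it for ranking under heterogeneity, with a logarithmic cap on repeated comparisons and a constant expected number.

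## 2 Discrete Choice Background

A *choice set* $C$ contains $N$ items. Item $i$ has features $x_i\in\mathbb R^d$, and different items may have equal features. Write $x_C=\frac1N\sum_{i\in C}x_i$. The LCL with preference vector $\theta\in\mathbb R^d$ and context effect matrix $A\in\mathbb R^{d\times d}$ has choice probabilities

$$\Pr(i,C)=\frac{\exp([\theta+Ax_C]^Tx_i)}{\sum_{j\in C}\exp([\theta+Ax_C]^Tx_j)}.$$

The case $A=0$ is the MNL. We collect the parameters in $\beta=\operatorname{vec}([A\ \ \theta])$.

Tomlinson and Benson proved that $\beta$ is identifiable from fully observed choice sets exactly when the vectors $(x_C,1)\otimes(x_i-x_C)$ span $\mathbb R^{d^2+d}$. We call a distribution $\Pi$ over choice sets a *design*, and let $\Sigma(\Pi)$ be the second moment matrix of these vectors. That is, for $\Delta=\operatorname{vec}([B\ \ \vartheta])$,

$$\Delta^T\Sigma(\Pi)\Delta=\mathrm E_{C\sim\Pi}\ \frac1N\sum_{i\in C}\big([\vartheta+Bx_C]^T(x_i-x_C)\big)^2. \tag{1}$$

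The span condition says that $\Sigma(\Pi)\succ0$. We call such a design *nondegenerate*.

## 3 A Model of Negative Sampling

To generate an observation, we draw $C\sim\Pi$, draw the chosen item from the LCL, and draw $s$ *negatives* uniformly without replacement from the other $N-1$ items. The analyst knows $N$ and sees the features of the chosen item and the negatives, but nothing else about $C$. If $x_C$ were also known, the LCL would be an MNL in the features $(x_C,1)\otimes x_i$, and McFadden's method would apply.

Hiding even one item can conceal the strength of a context effect.

**Example 1.** Let $d=1$, $N=4$, $s=2$, and $\theta=0$. Each item is expensive ($x=\frac12$) or cheap ($x=-\frac12$). Consider two models, both with nondegenerate designs.

| Context effect | Probability that $C$ has $0,1,2,3,4$ expensive items |
|---|---|
| $A=4\log2$ | $(0,14,0,14,0)/28$ |
| $A=4\log3$ | $(1,10,6,10,1)/28$ |

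In both, an expensive item is chosen and $0$, $1$, or $2$ negatives are expensive with probabilities $\frac1{14}$, $\frac4{14}$, and $\frac2{14}$. The other outcomes are mirror images. No amount of data distinguishes the models.

Throughout, features satisfy $\|x_i\|\le\frac12$. Fix $L,\lambda>0$ and let $\Theta=\{\beta:\|\theta\|\le L,\ \|A\|_{\rm op}\le L\}$. A model $(\beta,\Pi)$ is *admissible* if $\beta\in\Theta$ and $\Sigma(\Pi)\succeq\lambda I$. The LCL is *identifiable from $s$ negatives* if admissible models with the same observation distribution always have the same $\beta$. The minimax error from $n$ independent observations is

$$R(n,N,s)=\inf_{\hat\beta}\ \sup_{(\beta,\Pi)\text{ admissible}}\mathrm E\|\hat\beta-\beta\|.$$

Constants in $\lesssim$ and $O(\cdot)$ depend only on $d,L,\lambda$. Our bounds are stated in terms of

$$\varepsilon=\varepsilon_{N,s}=\prod_{j=1}^{2s-2}\frac{L}{8j}\sqrt{\Big(1-\frac{j^2}{(N-1)^2}\Big)_+},$$

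which vanishes exactly when $s>N/2$.

**Theorem 1.** *For every $d$ there is $\lambda_0>0$ with the following property. For $L>0$ and $0<\lambda\le\lambda_0$, there is $N_0$ such that for all $N\ge N_0$, $1\le s<N$, and $n\ge1$,*

$$n^{-1/2}+s^{-2}\varepsilon_{N,s}\ \lesssim\ R(n,N,s)\ \lesssim\ n^{-1/2}+s^3\varepsilon_{N,s}.$$

*The upper bound is attained by an estimator that reads at most three negatives per choice in expectation.*

**Corollary 1.** *In the setting of Theorem 1:*

1. *The LCL is identifiable from $s$ negatives if and only if $s>N/2$.*
2. *If $s\to\infty$ and $s/N\to0$, then $\lim_{n\to\infty}R(n,N,s)=\big(\frac{eL+o(1)}{16s}\big)^{2s}$.*
3. *Fix a sufficiently large constant $c$. As $n,N\to\infty$, the least $s$ with $R(n,N,s)\le c/\sqrt n$ is $(1+o(1))\min\big\{\frac N2,\frac{\log n}{4\log\log n}\big\}$.*

We prove the lower bound in Section 4, and the upper bound and corollary in Section 5.

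## 4 Identifiability of the LCL from Negatives

The main result of this section extends Example 1 to every $s\le N/2$. Two supporting propositions then show which parameters are affected.

**Theorem 2.** *In the setting of Theorem 1, let $s\le N/2$. There are two admissible models with the same observation distribution whose values of $A_{11}$ differ by $\gtrsim\varepsilon/s^2$.*

We use $\theta=0$ and $A=2a\,\mathbf e_1\mathbf e_1^T$, and call $a$ the *strength*. Let $C_k$ have $k$ items at $\mathbf e_1/2$ and $N-k$ at $-\mathbf e_1/2$. Its mean is $\mu_k\mathbf e_1$, where $\mu_k=k/N-\frac12$, so its items have utilities $\pm a\mu_k$. A *binary design* gives $C_k$ probability $\Pi_k$, with $\Pi_k=\Pi_{N-k}$. Its *weights* at strength $a$ are

$$w_k=\frac{k(N-k)}{N^2}\cdot\frac{\Pi_k}{z_k(a)},\qquad z_k(a)=\frac{ke^{a\mu_k}+(N-k)e^{-a\mu_k}}N. \tag{2}$$

For any finitely supported sequence $w$, write $\hat w(x)=\sum_kw_ke^{x\mu_k}$. We need three lemmas.

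**Lemma 1.** *Let two binary designs have weights $w,w'$ at strengths $a,a'$. If the derivatives of orders $0,\dots,s-1$ of $\hat w$ at $a$ equal those of $\widehat{w'}$ at $a'$, then the two observation distributions are equal.*

*Proof.* The probability that the chosen item and exactly $j$ negatives are at $\mathbf e_1/2$ is

$$\sum_k\Pi_k\frac{ke^{a\mu_k}}{Nz_k(a)}\cdot\frac{\binom{k-1}j\binom{N-k}{s-j}}{\binom{N-1}s}.$$

For $j<s$, use $\binom{N-k}{s-j}=\frac{N-k}{s-j}\binom{N-k-1}{s-j-1}$ to write this as $\sum_kw_kU_j(\mu_k)e^{a\mu_k}$. Here $U_j$ is a polynomial of degree $s-1$ that does not depend on $a$. These probabilities therefore agree in the two models. By symmetry, the probabilities for $j=0,\dots,s$ sum to $\frac12$, so they agree for $j=s$ too. The remaining outcomes are mirror images, and the negatives are in uniformly random order. ∎

The second lemma makes a binary design well conditioned in all $d^2+d$ directions.

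**Lemma 2.** *Let $N\ge3$. There is a design $\Pi^\circ$ whose observation distribution does not depend on the strength and which has the following property. If a binary design has $\Pi_k>0$ for $0<k<N$, then $\frac12(\Pi+\Pi^\circ)$ is nondegenerate. If $\Pi_k\ge1/(8N)$ for these $k$, then $\Sigma(\frac12(\Pi+\Pi^\circ))\succeq\lambda_0I$, where $\lambda_0>0$ depends only on $d$.*

*Proof.* Given $u,v$, form a set with $\lfloor N/2\rfloor$ items at each of $u\pm v$, and one at $u$ if $N$ is odd. Let $\Pi^\circ$ be uniform over these sets with $v=\mathbf e_p/4$ and either $u=0$, or $u=\mathbf e_q/4$ and $(p,q)\ne(1,1)$. In each set, either the mean has first coordinate zero or all items share their first coordinate. Choices are thus uniform at every strength.

Under $\Pi^\circ$, the form (1) is at least a positive constant, depending on $d$, times

$$\sum_p\vartheta_p^2+\sum_{(p,q)\ne(1,1)}(\vartheta_p+B_{pq}/4)^2.$$

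Under $\Pi$, symmetry shows that it equals $\sum_k\Pi_k(\frac14-\mu_k^2)(\vartheta_1^2+B_{11}^2\mu_k^2)$. The coefficient of $B_{11}^2$ is positive, and is at least an absolute constant when $\Pi_k\ge1/(8N)$. ∎

The third lemma supplies a sequence with small high-order differences. It comes from the Rodrigues formula for discrete Chebyshev polynomials [14]. Let $(Db)_k=b_{k+1}-2b_k+b_{k-1}$.

**Lemma 3.** *Let $2\le s\le N/2$. There is a probability vector $b$ with $b_k=b_{N-k}$ such that:*

1. *for $j<s$, $D^jb$ is supported where $k(N-k)\ge N^2/(32s)$;*
2. *$\sum_kb_k\mu_k^2\le1/s$ and $\|b\|_2^2\le8s/N$;*
3. *$\|D^{s-1}b\|_2\le\frac{11}{\varepsilon\sqrt N}\big(\frac L{2N}\big)^{2s-2}$.*

*Proof.* Set $K=2s-2$, $g=\lfloor(N-1)/(8s)\rfloor$, and $W=N-1-2g$. Then $W>K$ and $W\ge N/2$. Define

$$b_{g+s+i}=\binom{i+K}K\binom{W-1-i}K\Big/\binom{W+K}{2K+1},\qquad0\le i<W-K,$$

and let $b$ vanish elsewhere. This is a shifted beta-binomial distribution with both shape parameters $K+1$. It is symmetric about $N/2$, with variance $\frac{W^2-(K+1)^2}{4(2K+3)}\le N^2/s$. By Vandermonde's identity, the numerator is at most $\binom{W+K-1}{2K}$. Hence $\|b\|_2^2\le\max_kb_k\le\frac{2K+1}{W+K}\le8s/N$. This proves (2) of the lemma. For $j<s$, the support of $D^jb$ lies in $[g+1,N-g-1]$, which gives (1).

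The formula for $b$ is a polynomial in $i$ of degree $2K$ that vanishes at the $K$ integers on either side of the support. So on the support of $b$, the sequence $D^Kb$ is the constant $\binom{2K}K/\binom{W+K}{2K+1}$. Summing by parts and using $(2K+1)\binom{2K}K^2\le16^K$,

$$\|D^{s-1}b\|_2^2=\langle b,D^Kb\rangle=\frac{\binom{2K}K}{\binom{W+K}{2K+1}}\le\frac1W\prod_{j=1}^K\frac{16j^2}{W^2-j^2}.$$

We have $W^2-j^2\ge(1-1/s)((N-1)^2-j^2)$. This is immediate if $g=0$. Otherwise it follows from $j\le(N-1)/4$ and $(N-1)^2-W^2\le(N-1)^2/(2s)$. Since $(1-1/s)^K\ge e^{-2}$,

$$\|D^{s-1}b\|_2\le\frac{e\sqrt2}{\varepsilon\sqrt N}\Big(\frac L{2(N-1)}\Big)^K.$$

Finally, $(N/(N-1))^K\le e$ and $e^2\sqrt2<11$. ∎

*Proof of Theorem 2.* Let $s_0$ be a large constant and take $N_0\ge2s_0$. It suffices to treat $s\ge s_0$. Indeed, models that agree with $s_0$ negatives also agree with fewer, and $\varepsilon_{N,s_0}\gtrsim1\gtrsim\varepsilon_{N,s}$.

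Set $a=L/2$ and $y(x)=4\sinh^2(x/2N)$, so that $\widehat{Db}=y\hat b$. Let $y_0=y(a)\ge(L/2N)^2$ and $T=I-D/y_0$. We will perturb a design by a combination of the sequences $T^jb$, so we first bound their envelope $V_k=\sum_{j<s}|(T^jb)_k|$.

By Parseval's identity,

$$\|T^jb\|_2^2=\int_{-\pi}^{\pi}\Big(1+\frac{2-2\cos t}{y_0}\Big)^{2j}\Big|\sum_kb_ke^{\mathrm ikt}\Big|^2\frac{dt}{2\pi},$$

which increases with $j$. Put $\Lambda=11/(\varepsilon\sqrt N)$. Minkowski's inequality with exponent $2s-2$ and Lemma 3 give

$$\|T^{s-1}b\|_2^{1/(s-1)}\le\|b\|_2^{1/(s-1)}+\Lambda^{1/(s-1)}.$$

Since $\varepsilon\le(L/8)^{2s-2}/(2s-2)!$, we have $\|b\|_2/\Lambda\le\varepsilon\sqrt s\le s^{1-s}$ for $s\ge s_0$. Thus $\|T^{s-1}b\|_2\le e\Lambda$, and

$$\|V\|_1\le s\sqrt N\,e\Lambda\le30s/\varepsilon.$$

The first model has strength $a-\delta$, where $\delta=c\varepsilon/s^2$ for a small constant $c>0$. Its binary design is

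$$\Pi_0=\Pi_N=\frac14,\qquad\Pi_k=\frac1{4(N-1)}+\frac{V_k}{4\|V\|_1}\quad(0<k<N).$$

Its weights satisfy $\|w\|_1\lesssim1$ and, by Lemma 3(1),

$$w_k\gtrsim\varepsilon V_k/s^2, \tag{3}$$

with constants independent of $c$.

We now construct matching weights at strength $a$. For complex $|x|\le L$, symmetry and Lemma 3(2) give $|\hat b(x)-1|\le L^2e^{L/2}/(2s)\le\frac12$. Therefore

$$f(x)=\frac{\hat w(x-\delta)-\hat w(x)}{\hat b(x)}$$

is analytic there, with $|f|\lesssim\delta$. The local inverse $x(y)=2N\operatorname{arsinh}(\sqrt y/2)$ is analytic on the disc $|y-y_0|<y_0$. On that disc,

$$|x(y)|\le2N\arcsin\big(\sqrt2\sinh(a/2N)\big)\le L$$

for large $N$. Cauchy's estimate now gives

$$f(x(y))=\sum_{j\ge0}c_j(1-y/y_0)^j,\qquad|c_j|\lesssim\delta.$$

Let $h=\sum_{j<s}c_jT^jb$. This sequence is symmetric, and $\hat h=\hat b\sum_{j<s}c_j(1-y/y_0)^j$. Hence

$$\hat w(x)+\hat h(x)-\hat w(x-\delta)\ \text{ vanishes to order at least $s$ at }x=a. \tag{4}$$

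Also $|h_k|\lesssim\delta V_k$, so (3) gives $|h_k|\le w_k/4$ when $c$ is small.

For $0<k<N$, set

$$\Pi'_k=\Pi_k\Big(1+\frac{h_k}{w_k}\Big)\frac{z_k(a)}{z_k(a-\delta)}.$$

The last ratio lies between $e^{-\delta/2}$ and $e^{\delta/2}$, so $\frac12\Pi_k\le\Pi'_k\le\frac32\Pi_k$ for small $c$. These probabilities sum to at most $\frac34$. Divide the remaining mass equally between $C_0$ and $C_N$.

The binary design $\Pi'$ has weights $w+h$ at strength $a$. By (4) and Lemma 1, the two models have the same observation distribution. Mixing both with $\Pi^\circ$ makes them admissible, by Lemma 2. Their values of $A_{11}$ are $L-2\delta$ and $L$. ∎

Theorem 2 gives $R\gtrsim\varepsilon/s^2$. For the other term of the lower bound, fix an admissible design and $A=0$, and compare $\theta=0$ with $\theta=\min(L,1)n^{-1/2}\mathbf e_1$. Even with full choice sets, Hoeffding's lemma bounds the Kullback–Leibler divergence between the two datasets by $\frac18$. Le Cam's two-point method gives $R\gtrsim n^{-1/2}$.

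The construction above uses one particular matrix. With larger choice sets, every context effect causes a failure, and in every direction.

**Proposition 1.** *Let $A\ne0$, let $\theta$ be arbitrary, and let $N\ge(d+1)(s+2)$. There is a nondegenerate design $\Pi$ such that every $\beta'$ in a neighborhood of $\beta$, with a suitable nondegenerate design, has the same observation distribution as $(\beta,\Pi)$.*

*Proof.* Choose affinely independent feature vectors $v_0,\dots,v_d$ with the $A^Tv_i$ distinct. Consider the sets with $k_l$ items at $v_l$, indexed by $k=(k_1,\dots,k_d)$, where $k_0=N-\sum_{l\ge1}k_l$. Let $\mathsf M_\beta$ be the matrix of outcome probabilities. It has a column for each $k$, and a row for each chosen type $i$ and list of type counts among the negatives. We claim that it has full row rank.

After rescaling rows and columns, the entries are

$$\chi_i(k)\prod_{l=0}^d\binom{k_l}{\nu_l},\qquad\chi_i(k)=\exp\Big(\frac1N\sum_{l\ge1}k_lv_i^TA(v_l-v_0)\Big),$$

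where $\nu$ counts all $s+1$ observed items. The $\chi_i$ are distinct exponentials. The products are linearly independent polynomials, since evaluating them at the points $(\nu_1,\dots,\nu_d)$ gives a triangular matrix with nonzero diagonal. A dependence among rows would therefore give $\sum_iU_i\chi_i=0$ on all columns, for polynomials $U_i$ of degree at most $s+1$, not all zero.

Fix $i$. For each $j\ne i$, choose $l$ with $\chi_j(\mathbf e_l)\ne\chi_i(\mathbf e_l)$, and apply $(E_l-\chi_j(\mathbf e_l))^{s+2}$, where $E_l$ increases $k_l$ by one. This annihilates $U_j\chi_j$ and acts invertibly on $\{U\chi_i:\deg U\le s+1\}$. What remains is a function $\tilde U\chi_i$ that vanishes at all nonnegative integer $k$ with $\sum_{l\ge1}k_l\le N-d(s+2)$. This bound exceeds $s+1$, so $\tilde U=0$, and thus $U_i=0$. This proves the claim.

Take $\Pi$ uniform over the columns. For $\beta'$ near $\beta$, use the pseudoinverse to set $\Pi'=\Pi+\mathsf M_{\beta'}^+(\mathsf M_\beta-\mathsf M_{\beta'})\Pi$. Then $\Pi'$ is positive and $\mathsf M_{\beta'}\Pi'=\mathsf M_\beta\Pi$. Its entries sum to one because the columns of both matrices do.

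Both designs include the $d+1$ sets with one item of each type and all remaining items of a single type. If (1) vanishes, then $\vartheta+Bx_C=0$ on these sets. Their means are affinely independent, so $\vartheta=0$ and $B=0$. ∎

The absence of a context effect behaves differently. The next lemma, which also underlies our estimator, explains why. Let $i$ be the chosen item and $j,v$ the first two negatives. Define

$$t_\beta=(x_i-x_j)^T(\theta+Ax_C),\qquad\phi=\Big(\frac{x_i+x_j+(N-2)x_v}N,\ 1\Big)\otimes(x_i-x_j).$$

**Lemma 4.** *Suppose the data come from $(\beta^*,\Pi)$. Let $G_0(\beta)=\mathrm E[e^{-t_\beta/2}\phi]$ and $\Delta=\beta^*-\beta$. Then $G_0(\beta^*)=0$ and $\Delta^TG_0(\beta)\ge\rho_0\Delta^T\Sigma(\Pi)\Delta$, where $\rho_0>0$ depends only on a bound for $\|\beta^*\|$.*

*Proof.* Let $\bar{\mathrm E}$ denote expectation when $C\sim\Pi$ and $(i,j,v)$ is a uniform triple of distinct items. The true law of $(C,i,j,v)$ has density

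$$N\Pr(i,C)=\rho\,e^{t_{\beta^*}/2},\qquad\rho=N\sqrt{\Pr(i,C)\Pr(j,C)},$$

with respect to this one. The factor $\rho$ is symmetric in $i,j$ and lies between positive constants $\rho_0$ and $1/\rho_0$. Exchanging $i$ and $j$ negates $t_\Delta=t_{\beta^*}-t_\beta$ and $\phi$, so

$$G_0(\beta)=\bar{\mathrm E}[\rho\sinh(t_\Delta/2)\phi].$$

Averaging over $v$ turns $\Delta^T\phi$ into $t_\Delta$. Hence

$$\Delta^TG_0(\beta)=\bar{\mathrm E}[\rho\,t_\Delta\sinh(t_\Delta/2)]\ge\frac{\rho_0}2\bar{\mathrm E}[t_\Delta^2]=\frac{\rho_0N}{N-1}\Delta^T\Sigma(\Pi)\Delta.\qquad∎$$

**Proposition 2.** *Let $N\ge3$. With $s\ge2$ negatives, an LCL with a nondegenerate design has the same observation distribution as an MNL only if their parameters are equal. This fails for $s=1$.*

*Proof.* If $\beta$ has $A=0$, then $e^{-t_\beta/2}\phi$ is a function of the observation. By Lemma 4, its mean is zero under the MNL $\beta$, and nonzero under any other parameter with a nondegenerate design.

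For $s=1$, take any strength $a>0$ and a binary design with small positive $\Pi_1,\dots,\Pi_{N-1}$. If its weights are $w$, then $w\,\hat w(a)/\hat w(0)$ are the weights of a binary design at strength zero. Apply Lemmas 1 and 2. ∎

## 5 Estimation

Lemma 4 would give an estimator if we could observe $e^{-t_\beta/2}$. Its proof relies on the symmetry between $i$ and $j$, so we can afford to multiply this weight by a factor near one that respects the symmetry.

To see why half of the choice set is special, let $M=N-3$ and $m=s-2$. We observe $m$ of the $M$ items outside $\{i,j,v\}$. Write $t_\beta/2=u_0+\sum_hu_h$, where $h$ ranges over those $M$ items and

$$u_0=\tfrac12(x_i-x_j)^T\Big(\theta+A\frac{x_i+x_j+x_v}N\Big),\qquad u_h=\frac{(x_i-x_j)^TAx_h}{2N}.$$

Suppose $M=2m$, and count each sampled item twice. The resulting weight differs from $e^{-t_\beta/2}$ by the factor $\exp(\sum_{\rm hidden}u_h-\sum_{\rm sampled}u_h)$. Because the halves are exchangeable, the mean of this factor is unchanged when $i$ and $j$ are swapped. With fewer negatives, we will come as close to this symmetry as Theorem 2 permits.

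### 5.1 Nearly Symmetric Weights

Assume $m\ge1$. Set $\eta=L/(4N)$ and $r=M\eta\le L/4$, and note that $|u_h|\le\eta$. Let $\sigma_k$ be the $k$th elementary symmetric polynomial in $\tau_1,\dots,\tau_M$, with $\sigma_k=0$ for $k>M$. Write $\|\cdot\|_Q$ for the supremum norm on $Q=\{-\eta,\eta\}^M$. On $Q$, the functions $\sigma_0,\dots,\sigma_M$ are linearly independent, and

$$\sigma_1\sigma_k=(k+1)\sigma_{k+1}+\eta^2(M-k+1)\sigma_{k-1}\qquad(1\le k\le M). \tag{5}$$

We first find a small odd function.

**Lemma 5.** *There are $p_0,\dots,p_m$ with $p_m=1$ such that*

$$|p_{m-i}|\le\frac{(e^2r^2/m)^i}{i!}\qquad\text{and}\qquad\Big\|\sum_jp_j\sigma_{2j+1}\Big\|_Q\lesssim s^2\varepsilon.$$

*Proof.* Put $\ell=2m+1$. If $\ell>M$, take $p_j=0$ for $j<m$, so that the sum is zero. Otherwise, $\sigma_1$ takes $M+1=N-2$ values on $Q$, spaced $2\eta$ apart in $[-r,r]$. Let $P$ be the monic orthogonal polynomial of degree $\ell$ for the uniform measure on this grid. It is odd, its roots lie in $[-r,r]$, and its mean square on the grid is [5, 14]

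$$\prod_{j=1}^{\ell}\frac{\eta^2j^2((N-2)^2-j^2)}{4j^2-1}\le\frac\pi2\prod_{j=1}^{\ell}\frac{\eta^2((N-2)^2-j^2)}4,$$

where the inequality is Wallis's product.

The maximum of $|P|$ on the grid is at most $8\ell$ times its root mean square. This is immediate if $M<4\ell^2$. Otherwise, Markov's inequality $\max|P'|\le(\ell^2/r)\max|P|$ on $[-r,r]$ shows that $|P|$ is at least half its maximum on an interval of length $r/(2\ell^2)$. That interval contains at least $M/(8\ell^2)$ grid points, which gives the claim.

Using $(N-2)^2-j^2\le(N-1)^2-(j+1)^2$, we obtain

$$\frac{\|P(\sigma_1)\|_Q}{\ell!}\lesssim s\prod_{j=1}^{2s-3}\frac L{8j}\sqrt{1-\frac{(j+1)^2}{(N-1)^2}}\lesssim s^2\varepsilon.$$

Define the $p_j$ by $P(\sigma_1)/\ell!=\sum_jp_j\sigma_{2j+1}$ on $Q$. By (5), multiplication by $\sigma_1$ sends $k!\sigma_k$ to $(k+1)!\sigma_{k+1}$ plus a multiple of $(k-1)!\sigma_{k-1}$ with coefficient in $[0,r^2]$. Also $P(x)=x\prod_{j=1}^m(x^2-\xi_j^2)$ with $\xi_j^2\le r^2$. So $p_m=1$, and the coefficient of $(\ell-2i)!\sigma_{\ell-2i}$ in $P(\sigma_1)$ is bounded in absolute value by the coefficient of $z^i$ in $(1+r^2z)^{3m+1}$. The latter is at most $(4mr^2)^i/i!$. Dividing by $\ell!/(\ell-2i)!\ge(2m/e)^{2i}$ finishes the proof. ∎

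To turn this function into a weight computable from $m$ items, we use the following operator.

**Lemma 6.** *On the span of $\sigma_1,\sigma_3,\dots$, the linear map $S\sigma_{2j+1}=(j+1)\sigma_{2j+3}$ satisfies $\|Sf\|_Q\le2r^2\|f\|_Q$.*

*Proof.* Define linear maps by $J\sigma_k=\sigma_{k+1}$ and $\mathcal N\sigma_k=k\sigma_k$. By (5),

$$2Sf=J(\sigma_1f)-\eta^2(M+1-\mathcal N)f.$$

Let $\tau^{(h)}$ be $\tau$ with coordinate $h$ negated. Checking on each $\sigma_k$ shows that, for $g$ in their span,

$$\mathcal Ng(\tau)=\tfrac12\sum_h\big(g(\tau)-g(\tau^{(h)})\big),\qquad Jg(\tau)-Jg(\tau^{(h)})=\tau_h\big(g(\tau)+g(\tau^{(h)})\big).$$

The first identity gives $\|\mathcal Ng\|_Q\le M\|g\|_Q$. If $g$ is even, then $Jg$ is odd, and applying the second identity along $M$ flips from $\tau$ to $-\tau$ gives $\|Jg\|_Q\le r\|g\|_Q$. Since $\sigma_1f$ is even and $\|\sigma_1\|_Q=r$,

$$2\|Sf\|_Q\le\big(r^2+\eta^2(2M+1)\big)\|f\|_Q\le4r^2\|f\|_Q.\qquad∎$$

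**Lemma 7.** *Write $\omega_h=\tau_h/(1+\tau_h)$. There are numbers $\gamma_0,\dots,\gamma_m$, depending only on $N,s,L$, with $|\gamma_l|\lesssim1$, such that the polynomial*

$$F(\tau)=\prod_h(1+\tau_h)\sum_{l=0}^m\gamma_l\sigma_l(\omega)$$

*satisfies $|F(\tau)-1|\lesssim1/s$ and $|F(\tau)-F(-\tau)|\lesssim s^3\varepsilon$ on $[-\eta,\eta]^M$.*

*Proof.* Let $q_j(k)=\binom{(k-1)/2}j$ and $\kappa_j=|q_j(0)|=4^{-j}\binom{2j}j$. With the $p_j$ of Lemma 5 and the forward difference $\partial$, set

$$q=\frac1{q_m(0)}\sum_{j=0}^mp_jq_j,\qquad\gamma_l=\partial^lq(0).$$

Newton's formula gives $q(k)=\sum_l\gamma_l\binom kl$. Since $\prod_h(1+\tau_h)\,\sigma_l(\omega)=\sum_k\binom kl\sigma_k(\tau)$, we have

$$F=\sum_kq(k)\sigma_k.$$

The series $\zeta=1-\sqrt{1-z}$ has nonnegative coefficients, and

$$\sum_j\partial^lq_j(0)(-z)^j=\frac{(\sqrt{1-z}-1)^l}{\sqrt{1-z}}=(-1)^l\sum_{i\ge l}\zeta^i.$$

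Comparison with $l=0$ gives $|\partial^lq_j(0)|\le\kappa_j$, and hence $|q_j(k)|\le2^k\kappa_j$ for $k\ge0$. Moreover, $\kappa_{m-i}\le2^i\kappa_m$, and Lemma 5 gives $\sum_{i\ge1}2^i|p_{m-i}|\lesssim1/m$. It follows that $|\gamma_l|\lesssim1$ and $|q(0)-1|\lesssim1/m$.

The identity $q_m(k)=\frac{k-1}{2m}q_{m-1}(k-2)$ gives $|q_m(k)|\le4^k\kappa_m/m$ for $k\ge1$. Thus $|q(k)|\lesssim4^k/m$ for these $k$. As $|\sigma_k|\le r^k/k!$, we conclude that $|F-1|\lesssim1/m$.

Finally, $q_j(2i+1)=\binom ij$ and $e^S\sigma_{2j+1}=\sum_i\binom ij\sigma_{2i+1}$. The odd part of $F$ is therefore

$$\frac1{q_m(0)}\,e^S\sum_jp_j\sigma_{2j+1}.$$

By Lemmas 5 and 6 and $\kappa_m\ge1/(2\sqrt m)$, this is $O(s^3\varepsilon)$ on $Q$. It is affine in each coordinate, so the same bound holds on $[-\eta,\eta]^M$. ∎

### 5.2 An Estimator with Three Negatives on Average

**Algorithm 1** (LCL estimation with at most $s$ negatives per choice).

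1. For each choice, independently draw $Y\in\{0,\dots,m\}$ with $\Pr(Y\ge l)=2^{-l}$ for $l\le m$.
2. Read $2+Y$ negatives $j,v,h_1,\dots,h_Y$.
3. With $\omega_h=(1-e^{-2u_h})/2$, form
$$\psi_\beta=\phi\,e^{-u_0}\sum_{l=0}^Y2^l\gamma_l\binom Ml\omega_{h_1}\cdots\omega_{h_l}.$$
4. Let $\hat G(\beta)$ be the average of $\psi_\beta$ over the $n$ choices. Return a minimizer $\hat\beta$ of $\|\hat G(\beta)\|$ over $\Theta$.

*Proof of Theorem 1.* Only the upper bound remains. Let $s_0$ be a large constant and $N_0\ge2s_0$. If $s<s_0$, then $\varepsilon\gtrsim1$ and the estimate $\hat\beta=0$ suffices. Otherwise use Algorithm 1, which reads $2+\mathrm EY\le3$ negatives on average.

Let the data come from $(\beta^*,\Pi)$, and put $G(\beta)=\mathrm E\psi_\beta$ and $\Delta=\beta^*-\beta$. Set $\tau_h=\tanh u_h$. Then $|\tau_h|\le\eta$, $\omega_h=\tau_h/(1+\tau_h)$, and $e^{u_h}=(1+\tau_h)\cosh u_h$. Averaging over $Y$ and the further negatives gives

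$$\mathrm E[\psi_\beta\mid C,i,j,v]=\phi\,e^{-u_0}\sum_l\gamma_l\sigma_l(\omega)=\phi\,e^{-t_\beta/2}HF(\tau),$$

where $H=\prod_h\cosh u_h=1+O(1/N)$.

Exchanging $i$ and $j$ negates $\tau$ and preserves $H$. As in Lemma 4,

$$G(\beta)=\bar{\mathrm E}\Big[\rho H\big(\sinh(t_\Delta/2)F_{\rm even}(\tau)+\cosh(t_\Delta/2)F_{\rm odd}(\tau)\big)\phi\Big].$$

Lemma 7 now gives

$$\|G(\beta)-G_0(\beta)\|\lesssim\|\Delta\|/s+s^3\varepsilon.$$

By Lemma 4, $\|G_0(\beta)\|\ge\rho_0\lambda\|\Delta\|$. For $s_0$ large enough, it follows that

$$\|G(\beta^*)\|\lesssim s^3\varepsilon,\qquad\|\beta-\beta^*\|\lesssim\|G(\beta)\|+s^3\varepsilon\quad(\beta\in\Theta). \tag{6}$$

It remains to control the sampling error. Both $\omega_h$ and its gradient in $\beta$ are $O(1/N)$ on $\Theta$. So the $l$th term of $\psi_\beta$ and its gradient are at most $c^{l+1}/l!$ for a constant $c$. Thus $\psi_\beta$ is bounded and Lipschitz in $\beta$, uniformly in $N$, $s$, and the observation. For such a class indexed by a bounded subset of a fixed Euclidean space, the entropy bound [16, Example 19.7 and Corollary 19.35] gives

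$$\mathrm E\sup_{\beta\in\Theta}\|\hat G(\beta)-G(\beta)\|\lesssim n^{-1/2}.$$

By the definition of $\hat\beta$, we have $\|G(\hat\beta)\|\le\|G(\beta^*)\|+2\sup_\Theta\|\hat G-G\|$. Combining this with (6) proves the theorem. ∎

*Proof of Corollary 1.* If $s>N/2$, then $\varepsilon=0$ and the estimator is consistent, which implies identifiability. Theorem 2 gives the converse. The second claim follows from Theorem 1 and Stirling's formula.

For the third, let $s\le N/2$ and $K=2s-2$. Then

$$1\ge\prod_{j=1}^K\Big(1-\frac{j^2}{(N-1)^2}\Big)\ge\prod_{j=1}^K\Big(1-\frac j{K+1}\Big)\ge e^{-K}.$$

Hence both $s^{-2}\varepsilon$ and $s^3\varepsilon$ equal $\exp(-2s\log s+O(s))$, uniformly in $N$. This expression crosses $n^{-1/2}$ at $s=(1+o(1))\log n/(4\log\log n)$, while $\varepsilon$ vanishes as soon as $s>N/2$. ∎

## 6 Discussion

The span condition of Tomlinson and Benson does not survive negative sampling. Even its quantitative form guarantees identifiability in large choice sets only when more than half of each set can be sampled. The remaining ambiguity falls faster than exponentially, however. Our results suggest storing the mean features when they are cheap to compute, and otherwise varying the number of negatives so that a few choices receive many.

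Our bounds have several limitations. They differ by a polynomial in $s$, and the constants, including $N_0$, may grow quickly with $L$ and $1/\lambda$. We assume uniform sampling with no side information about unsampled items or the design. We have bounded the number of negatives Algorithm 1 reads, but have not studied the cost of its minimization step or its empirical performance.

The exchange of sampled and hidden halves in Section 5 uses only the additivity of context effects over items. It would be interesting to know whether other additive models, such as random regret minimization, have the same threshold.
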